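# A Short Proof of the Mistake Bound for Cost-Sensitive Online Active Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost-Sensitive Online Active Learning (CSOAL), due to Zhao and Hoi, learns a linear classifier from an imbalanced stream while requesting only some of the labels. Its main guarantee bounds the expected weighted number of mistakes. We give a short, self-contained proof that compares two values of one parabola: its value at the learner's step and its value at a Perceptron step. Correctly classified rounds need no separate analysis. For penalty and bias parameters $C\ge\rho\ge1$ and sampling factor $\delta>0$, we obtain the published bound, with its exact constants, whenever $C(1+\delta)^2\ge2\rho$. This includes every $\delta\ge\sqrt2-1$. For all remaining values the published statement is false, and the same proof gives the best possible correction factor, which is less than 2.

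**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Mistake Bounds, Selective Sampling, Cost-Sensitive Learning, Passive-Aggressive Learning

## 1. INTRODUCTION

In malicious URL detection, positive examples are rare and labels are costly. Zhao and Hoi [9] designed CSOAL for this setting. It requests a label with a probability that decreases with its confidence, and it asks for a larger margin on the rare class. Their main result, Theorem 1 of [9], states that for $C\ge\rho$ and every comparator $\mathbf w$,

$$
\mathbb E\Big[\sum_{t=1}^T\rho_tm_t\Big]\le B(\mathbf w):=\frac1\delta\left\{\Big(\frac{1+\delta}{2}\Big)^2\|\mathbf w\|^2+(1+\delta)\,C\sum_{t=1}^T\ell_t(\mathbf w)\right\}. \tag{1}
$$

Here $m_t$ indicates a mistake, $\rho_t$ is its weight, and $\ell_t$ is a hinge loss. The proof is omitted in [9]. The route indicated there sorts the updates into mistakes and correct predictions with a small margin, and leaves two sums of step sizes to be absorbed afterwards.

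Our proof avoids this bookkeeping. Each update earns a quadratic function of its step size, and the total earned is bounded by completing one square. The CSOAL step earns at least as much as a Perceptron step. A Perceptron step is zero on correct rounds, so only the mistakes remain.

The statement also needs a correction. Zhao and Hoi allow every $\delta>0$, but for $C\ge\rho\ge1$ we show that

$$
\text{(1) holds for all sequences and comparators}\quad\Longleftrightarrow\quad C(1+\delta)^2\ge2\rho. \tag{2}
$$

The restriction in our theorem is therefore one that no proof can remove. The assumption $\rho\ge1$ is made in both applications of (1) in [9], and it cannot be dropped either.

Section 2 discusses earlier work and Section 3 recalls the algorithm. Section 4 contains the entire proof. Section 5 gives the counterexamples, which the proof does not use, and Section 6 concludes.

## 2. RELATED WORK

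The argument draws on two lines of research: mistake bounds with full supervision, and their extension to randomized label queries.

### 2.1 Online Learning

Estimating the norm of the final weight vector and its inner product with a comparator goes back to the classical Perceptron analysis [5]. The update in CSOAL is the PA-I rule of Crammer et al. [2] with class-dependent margins.

The closest precedent for our method is the work of Shalev-Shwartz and Singer [7]. They measure progress by the increase of a dual objective, and they bound aggressive updates by comparison with conservative ones. Both ideas are theirs, and our Lemma 1 is weak duality for the support vector machine, proved directly. Orabona, Crammer and Cesa-Bianchi [6] give refined bounds for aggressive updates with full supervision.

### 2.2 Selective Sampling

The query rule is due to Cesa-Bianchi, Gentile and Zaniboni [1]. We also take from their analysis the rescaling of the comparator and the expectation identity (4). Zhang, Yang and Srinivasan [8] prove a weighted mistake bound for a different, asymmetric query rule.

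Lemma 1 of [9] adapts the approach of [1] to passive-aggressive updates. It has separate terms for mistakes and for correct rounds with positive loss. Its right side still depends on the learner, through $\sum_t\tau_t^2$ and $\sum_t\tau_t\ell_t(\mathbf w)$. Lu, Zhao and Hoi [3, 4] develop this approach further, and theirs is the closest earlier proof we know. As we recall it, they prove the lemma by enumerating the types of round, absorb the two sums, and discard the correct rounds under the assumption $\delta\ge1$. We have not rechecked this description against their full texts.

Our contribution is to replace that case analysis with the comparison of [7], and to choose the comparison step so that it reaches the exact range (2). We know of no earlier statement of (2).

## 3. FRAMEWORK OF COST-SENSITIVE ONLINE ACTIVE LEARNING

### 3.1 Problem Formulation

Fix examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ with $\|\mathbf x_t\|=1$ for $t=1,\dots,T$. Unless stated otherwise, $C\ge\rho\ge1$ and $\delta>0$. Put $\rho_t=\rho$ if $y_t=+1$ and $\rho_t=1$ if $y_t=-1$, and define

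$$
\ell_t(\mathbf w)=\max(0,\rho_t-y_t\,\mathbf w\cdot\mathbf x_t),\qquad L(\mathbf w)=\sum_{t=1}^T\ell_t(\mathbf w).
$$

### 3.2 The CSOAL Algorithm

The learner starts at $\mathbf w_1=\mathbf 0$. In round $t$ it does the following.

1. It computes the score $p_t=\mathbf w_t\cdot\mathbf x_t$ and predicts its sign, with any fixed rule for ties.
2. It draws $Z_t\in\{0,1\}$, equal to 1 with probability $\delta/(\delta+|p_t|)$ given the past, and requests $y_t$ if $Z_t=1$.
3. It sets
$$
\mathbf w_{t+1}=\mathbf w_t+Z_t\tau_ty_t\mathbf x_t,\qquad \tau_t=\min(C,\ell_t(\mathbf w_t)). \tag{3}
$$

For the analysis, $\tau_t$ is defined whether or not the label is requested. Let $m_t\in\{0,1\}$ indicate a wrong prediction, and write $M=\mathbb E\sum_t\rho_tm_t$. On a mistake, $y_tp_t=-|p_t|$ and $\ell_t(\mathbf w_t)=\rho_t+|p_t|$.

## 4. ANALYSIS OF THEORETICAL BOUNDS

For a scale $\alpha>0$, define the concave parabola

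$$
g_t(s)=s\,(2\alpha\rho_t-2y_tp_t-s),
$$

whose vertex is at $s=\alpha\rho_t-y_tp_t$.

**LEMMA 1.** *On every run and for every $\mathbf w\in\mathbb R^d$,*

$$
\sum_tZ_t\,g_t(\tau_t)\le\alpha^2\|\mathbf w\|^2+2\alpha CL(\mathbf w).
$$

PROOF. Let $\mathbf v=\mathbf w_{T+1}$. Then

$$
\|\mathbf v\|^2=\sum_tZ_t\tau_t(2y_tp_t+\tau_t),\qquad
\mathbf w\cdot\mathbf v\ge\sum_tZ_t\tau_t\rho_t-CL(\mathbf w).
$$

The first relation is (3) squared and summed. The second follows from (3), $y_t\mathbf w\cdot\mathbf x_t\ge\rho_t-\ell_t(\mathbf w)$ and $0\le\tau_t\le C$. Substitute both into $2\alpha\,\mathbf w\cdot\mathbf v-\|\mathbf v\|^2\le\alpha^2\|\mathbf w\|^2$. □

**THEOREM 1.** *Let $C\ge\rho\ge1$, $\delta>0$ and $\gamma=\max\big\{1,\frac{2\rho}{C(1+\delta)^2}\big\}$. Then $M\le\gamma B(\mathbf w)$ for every $\mathbf w\in\mathbb R^d$. In particular, (1) holds whenever $C(1+\delta)^2\ge2\rho$.*

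PROOF. Both $m_t$ and $p_t$ are determined before $Z_t$ is drawn, so the query rule gives

$$
\delta M=\mathbb E\sum_tZ_t\,\rho_tm_t(\delta+|p_t|). \tag{4}
$$

*For $\delta\ge1$,* take $\alpha=(1+\delta)/2$. Since $\alpha\ge1$, the parabola $g_t$ is nondecreasing on $[0,\ell_t(\mathbf w_t)]$. Also $0\le\rho_tm_t\le\tau_t\le\ell_t(\mathbf w_t)$, because $C\ge\rho_t$. Hence

$$
g_t(\tau_t)\ge g_t(\rho_tm_t)=\rho_tm_t(\delta\rho_t+2|p_t|)\ge\rho_tm_t(\delta+|p_t|). \tag{5}
$$

With (4) and Lemma 1, this is (1).

*For $\delta<1$,* take $\alpha=1$ and compare with a longer Perceptron step. Now $\tau_t$ is the vertex of $g_t$ clipped to $[0,C]$, so it maximizes $g_t$ on that interval. Put $\theta=2/(1+\delta)$ and $\lambda=\min(\theta,C/\rho)$. Since $1\le\lambda\le\theta<2$,

$$
\lambda(2-\lambda)\ge\theta(2-\theta)=\theta^2\delta,\qquad 2\lambda\ge\min(\theta^2,2C/\rho)=\theta^2/\gamma.
$$

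As $\lambda\rho_tm_t\in[0,C]$, it follows that

$$
g_t(\tau_t)\ge g_t(\lambda\rho_tm_t)=\rho_tm_t\big(\lambda(2-\lambda)\rho_t+2\lambda|p_t|\big)\ge\frac{\theta^2}{\gamma}\,\rho_tm_t(\delta+|p_t|).
$$

By (4) and Lemma 1, $\delta M\le\gamma\big(\frac{1+\delta}2\big)^2\big(\|\mathbf w\|^2+2CL(\mathbf w)\big)$. This is at most $\gamma\delta B(\mathbf w)$, since $(1+\delta)^2/2\le1+\delta$. □

**Remarks.** Both choices of $\delta$ made in the analysis of [9] have $\delta\ge1$. On that range the whole proof is Lemma 1, (4) and (5). It applies unchanged to any step size between $\rho_tm_t$ and $\min(C,\ell_t(\mathbf w_t))$. The factor $\gamma$ is always less than 2, and it equals 1 if $\delta\ge\sqrt2-1$ or $C\ge2\rho$.

The two cost-sensitive guarantees of [9] follow at once. Let $T_p,T_n>0$ count the positive and negative examples, and let $M_p,M_n$ count the mistakes on each class. For positive weights with $\eta_p+\eta_n=c_p+c_n=1$, define

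$$
sum=\eta_p\Big(1-\frac{M_p}{T_p}\Big)+\eta_n\Big(1-\frac{M_n}{T_n}\Big),\qquad cost=c_pM_p+c_nM_n.
$$

**THEOREM 2.** *If $C\ge\rho=\frac{\eta_pT_n}{\eta_nT_p}\ge1$, then $\mathbb E[sum]\ge1-\frac{\eta_n}{T_n}\gamma B(\mathbf w)$ for every $\mathbf w$.*

PROOF. Here $1-sum=\frac{\eta_n}{T_n}\sum_t\rho_tm_t$. Apply Theorem 1. □

**THEOREM 3.** *If $C\ge\rho=c_p/c_n\ge1$, then $\mathbb E[cost]\le c_n\gamma B(\mathbf w)$ for every $\mathbf w$.*

PROOF. Here $cost=c_n\sum_t\rho_tm_t$. Apply Theorem 1. □

## 5. TIGHTNESS RESULTS

This section answers two questions about Theorem 1: (i) whether the factor $\gamma$ is needed, and (ii) whether the assumption $\rho\ge1$ is needed.

### 5.1 Small Sampling Factors

**THEOREM 4.** *Let $C\ge\rho\ge1$, $\delta>0$ and $c<\frac{2\rho}{C(1+\delta)^2}$. There are a fixed sequence of examples with unit instances in $\mathbb R^3$ and a comparator $\mathbf w$ with $L(\mathbf w)=0$ such that $M>cB(\mathbf w)$.*

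Thus (1) fails whenever $\gamma>1$, and no smaller factor can replace $\gamma$. Together with Theorem 1, this proves (2).

The construction uses the familiar fact that projections onto slowly turning planes can rotate a vector with little loss of length. We first move the learner far from the comparator's direction by many small updates. We then repeat one example on which it is confidently wrong.

PROOF. Fix an integer $n\ge3$ and $\mathbf w\in\mathbb R^3$ with $\|\mathbf w\|=n\rho$. All labels will be $+1$, and all instances will lie on the circle

$$
X=\{\mathbf x:\|\mathbf x\|=1,\ \mathbf w\cdot\mathbf x=\rho\}.
$$

Hence $L(\mathbf w)=0$. Describe the learner's state by $\mathbf z=\mathbf w-\mathbf w_t$. On $\mathbf x\in X$, its score is $\rho-\mathbf z\cdot\mathbf x$ and its loss is $\max(0,\mathbf z\cdot\mathbf x)$. If $\mathbf z$ has component $a\ge0$ along $\mathbf w$ and a perpendicular component of length $b$, then

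$$
\max_{\mathbf x\in X}\mathbf z\cdot\mathbf x=\frac an+b\sqrt{1-n^{-2}}\ge\frac{\|\mathbf z\|}{n}. \tag{6}
$$

*Choosing the instances.* Suppose for now that every label is requested. An instance with $\mathbf z\cdot\mathbf x=\varepsilon\in(0,\rho]$ changes $\mathbf z$ to $\mathbf z-\varepsilon\mathbf x$. This makes $\mathbf z\cdot\mathbf x$ zero, lowers $\mathbf w\cdot\mathbf z$ by $\varepsilon\rho$, and lowers $\|\mathbf z\|^2$ by $\varepsilon^2$.

Begin with any instance in $X$, for which $\varepsilon=\rho$. Then take $K=n(n^2-1)$ steps with $\varepsilon=\rho/n$. After $k$ of these steps, where $0\le k\le K$,

$$
\mathbf w\cdot\mathbf z=(n^2-1-k/n)\rho^2\ge0,\qquad \|\mathbf z\|^2=(n^2-1-k/n^2)\rho^2\ge\rho^2.
$$

A suitable next instance always exists. Indeed, $\mathbf z\cdot\mathbf x$ is zero at the previous instance and is at least $\rho/n$ somewhere on $X$ by (6), so by continuity it takes the value $\rho/n$ on $X$.

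After the last step, $a=0$. By (6), some $\mathbf x^*\in X$ then has score $-P$, where

$$
P=\rho\sqrt{(n^2-1)(1-n^{-1})(1-n^{-2})}-\rho>0.
$$

Note that $P/(n\rho)\to1$ as $n\to\infty$.

*Restoring the random queries.* Present each of the $K+1$ chosen instances $N$ times in a row, and then present $\mathbf x^*$ $N$ times. This sequence does not depend on the learner's random draws.

Suppose one of the first $K+1$ blocks is entered in the intended state. Its first query performs the intended update, and later queries change nothing because the loss is then zero. Each round in the block is queried with probability at least $\delta/(\delta+\rho)$. For fixed $n$, the learner therefore enters the last block in the intended state with probability tending to 1 as $N\to\infty$.

*Counting the mistakes.* Condition on that event, and let $j\ge0$ satisfy $P-jC>0$. The first $j$ queries in the last block each see a loss above $C$, so they leave the score at $-(P-jC)$. Every round at this score is a mistake of weight $\rho$. In an infinite block, the number of such rounds is geometric with mean $1+(P-jC)/\delta$. By monotone convergence,

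$$
\liminf_{N\to\infty}M\ge\frac\rho\delta\sum_{j\ge0}\max(0,P-jC)\ge\frac\rho\delta\int_0^{P/C}(P-Cu)\,du=\frac{\rho P^2}{2C\delta}.
$$

Dividing by $B(\mathbf w)=(1+\delta)^2n^2\rho^2/(4\delta)$ gives

$$
\liminf_{N\to\infty}\frac{M}{B(\mathbf w)}\ge\frac{2\rho}{C(1+\delta)^2}\Big(\frac{P}{n\rho}\Big)^2.
$$

Choose $n$ large and then $N$ large. □

**Remark.** The experiments in [9] use $C=\rho$ and values of $\delta$ as small as $2^{-10}$, so some of their settings lie outside (2). Theorem 4 concerns the worst-case guarantee for those settings and does not contradict the reported measurements.

### 5.2 Bias Parameters Below One

Let $0<\rho<1$ and $C=\delta=1$, so that $C\ge\rho$ and $C(1+\delta)^2\ge2\rho$ both hold. Choose an integer $n>1/(1-\rho)$. For $0<\varepsilon<1/(n-1)$, take $n$ unit vectors in $\mathbb R^n$ with pairwise inner products $-\varepsilon$, and label them all $+1$.

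The first label is always requested, since $p_1=0$. Every later weight vector is a nonzero, nonnegative combination of earlier instances. Every later score is therefore negative, and $M\ge(n-1)\rho$.

The comparator $\mathbf w=\rho\sum_t\mathbf x_t/(1-(n-1)\varepsilon)$ has zero loss, and

$$
B(\mathbf w)=\|\mathbf w\|^2=\frac{n\rho^2}{1-(n-1)\varepsilon}<(n-1)\rho
$$

for small $\varepsilon$. Hence (1) can fail for each $\rho\in(0,1)$.

## 6. CONCLUSIONS

We have shown that (i) the CSOAL mistake bound follows from completing one square and comparing the learner's step with a Perceptron step; (ii) for $C\ge\rho\ge1$, the published constants are valid exactly when $C(1+\delta)^2\ge2\rho$; and (iii) otherwise the same argument gives the optimal correction factor $2\rho/(C(1+\delta)^2)$.
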